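\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oq}{\overline{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{An Efficient Approximation Scheme for Dimension Reduction\\ on the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution can be shortened by merging some of its outcomes. Given a distribution $p$ with $n$ sorted components and an integer $m<n$, we look for the $m$-dimensional aggregation $q$ of $p$ that minimizes the Kullback--Leibler divergence $D(q\Vert p)$. Bruno approximated the optimum $OPT$ within one bit, and asked for a smaller additive error and for a multiplicative guarantee. We give a deterministic algorithm that achieves $\min\{OPT+\eps,(1+\eps)OPT\}$, for any $\eps\in(0,1/2]$, with
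$O(n+m\log m)+2^{O(\eps^{-1/2}\log^5(1/\eps))}$
arithmetic operations. We also prove that, under the Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered for either of the two guarantees.
\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Dimension reduction} replaces a large description of data by a smaller one that is cheaper to store and to process. When the data is a probability distribution, a natural way of doing so is to merge its outcomes into a prescribed number of groups. The result is called an \emph{aggregation}, and one would like it to be close to the original distribution.

Several notions of closeness have been considered. In \cite{V}, Vidyasagar uses a metric based on minimum entropy couplings, for which the best approximation is an aggregation of maximum entropy. In \cite{CGV}, Cicalese et al.\ approximate this maximum within $0.0861$ bits. In \cite{BV}, Bruno and Vaccaro maximize the entropy of an aggregation subject to an upper bound on it, and in \cite{Wang}, Wang gives an additive approximation scheme for the coupling problem itself. The work closest to ours is \cite{Bruno}, where Bruno measures closeness by relative entropy. He proves that the problem is strongly NP-hard, and that a First-Fit rule comes within one bit of the optimum in $O(n\log m)$ time. He leaves open whether the additive error can be reduced and whether a multiplicative guarantee is possible. We know of no later improvement for general $p$.

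The problem is also related to load balancing. Approximation schemes are known for convex costs on identical machines \cite{AAWY}, for norms of the loads on related machines \cite{EL}, and for target loads with additive error \cite{BRVW}. In \cite{CTV}, Chen et al.\ approximate the sum of a fixed power of the loads on identical machines in time $2^{\widetilde O(\eps^{-1/2})}+n^{O(1)}$, and prove an essentially matching lower bound under the Exponential Time Hypothesis (ETH). We owe two ideas to their work. The first is that precision $\sqrt\eps$ can suffice for a smooth objective, once an exchange argument controls the first-order errors. The second is to obtain the lower bound by encoding a gap version of satisfiability with numbers of almost linear size. These results do not cover our problem. Here each machine has its own cost function, which vanishes at a positive load, and the optimum can be arbitrarily small compared with the total load.

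In this paper, we answer both questions of \cite{Bruno}. For every rational $p$ with sorted components, every $m<n$ and every $\eps\in(0,1/2]$, we compute an aggregation $\oq$ with
\begin{equation}\label{eq:main}
D(\oq\Vert p)\le OPT+\eps\sum_{j>m}p_j\le\min\{OPT+\eps,\ (1+\eps)OPT\},
\end{equation}
using $O(n+m\log m)+2^{O(\eps^{-1/2}\log^5(1/\eps))}$ arithmetic operations. Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:hard}, we show that under ETH the exponent $1/2$ is the best possible. In Section~\ref{sec:approx}, we present and analyze the algorithm.

\section{Statement of the Problem and Mathematical Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\log$ for the binary logarithm. Let $\cP_n$ be the set of probability vectors with $p_1\ge\dots\ge p_n>0$. For $p\in\cP_n$ and $1\le m<n$, the set $\cA_m(p)$ of \emph{aggregations} consists of the vectors $q\in\cP_m$ whose components are the probabilities of the blocks of a partition of $[n]$.

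\begin{Problem}[\cite{Bruno}]\label{prob}
Given $p\in\cP_n$ and $m<n$, find an aggregation attaining
\[
OPT=\min_{q\in\cA_m(p)}D(q\Vert p),\qquad\text{where}\quad D(q\Vert p)=\sum_{i=1}^m q_i\log\frac{q_i}{p_i}.
\]
\end{Problem}

The input is rational. An arithmetic operation, a comparison or a rounding to an integer counts as one step. In the bit model, our time bounds are multiplied by a polynomial in the input length.

\begin{Lemma}[{\cite[Lemma 1]{Bruno}}]\label{lem:lb}
Let $t=\sum_{j>m}p_j$. Then $OPT\ge\log\frac1{1-t}$.
\end{Lemma}

In particular $t\le\min\{1,OPT\}$, which is the second inequality of (\ref{eq:main}).

It is convenient to drop the normalization. An \emph{instance} $w$ is a list of items with positive weights, where $w_1\ge\dots\ge w_m\ge w_j$ for all $j>m$. The first $m$ items are the \emph{heads}. The others form the \emph{tail}, whose total weight is $t(w)$. An \emph{assignment} $\sigma$ puts each item into one of $m$ bins, and bins may stay empty. Head $i$ is \emph{at home} if it lies in bin $i$. The \emph{load} $q_i$ of bin $i$ is the weight it contains, and its \emph{ratio} is $q_i/w_i$. The \emph{cost} of $\sigma$ is
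\[
F_w(\sigma)=\sum_{i=1}^m f_i(q_i),\qquad f_i(x)=x\ln\frac{x}{w_i},\quad f_i(0)=0,
\]
and $F^*(w)$ is the minimum cost. Multiplying all weights by a constant multiplies all costs by that constant.

From $\ln z\le z-1$ we get, for $q>0$ and $x\ge0$,
\begin{equation}\label{eq:taylor}
f_i(x)\le f_i(q)+\Bigl(1+\ln\frac q{w_i}\Bigr)(x-q)+\frac{(x-q)^2}{q}.
\end{equation}
Hence a random load $X\ge0$ with mean $q$ satisfies
\begin{equation}\label{eq:var}
\E f_i(X)\le f_i(q)+\operatorname{Var}(X)/q.
\end{equation}
Since $f_i'(x)=1+\ln(x/w_i)$, we also have the following \emph{transfer rule}. Moving positive weight from one bin to another strictly lowers the cost if, after the move, the ratio of the first bin is still at least that of the second.

An assignment is \emph{dominating} if $q_i\ge w_i$ for all $i$. A dominating assignment is \emph{sorted} if $q_1\ge\dots\ge q_m$. It is \emph{tidy} if, whenever bin $i$ contains a single item $j$, either $j=i$ or $w_j>w_i$.

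\begin{Lemma}\label{lem:dom}
In $O(n+m\log m)$ steps, and without increasing its cost, any assignment can be made dominating and, at our choice, sorted or tidy. In particular, $F^*(p)=OPT\cdot\ln2$.
\end{Lemma}
\begin{proof}
Let $i$ be the least index with $q_i<w_i$. Item $i$ lies in a bin $k\ne i$.

If $k>i$ and head $k$ is not at home, interchange the contents of bins $i$ and $k$. As $q_k\ge w_i>q_i$, the cost changes by $-(q_k-q_i)\ln(w_i/w_k)\le0$.

Otherwise, interchange item $i$ with the whole content of bin $i$. The cost changes by
\[
\int_0^{w_i-q_i}\Bigl(\ln\frac{w_i-x}{w_i}-\ln\frac{q_k-x}{w_k}\Bigr)dx .
\]
If $k<i$, then $q_k\ge w_k\ge w_i$, so $(q_k-x)/w_k\ge1-x/w_i$. If head $k$ is at home, then $q_k\ge w_k+w_i$, so $(q_k-x)/w_k\ge1$. In both cases the integral is at most $0$.

Each step brings head $i$ home and takes no head away from home. So the assignment is dominating after at most $m$ steps. A step takes $O(\log m)$ time if we keep the bins with $q_i<w_i$ in a heap and the contents in a union--find structure, opening a new set for item $i$ when needed.

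Sorting the contents by load does not increase the cost, by the first computation above. It preserves domination, since $q_1,\dots,q_i$ are all at least $w_i$. To make the assignment tidy instead, go through the bins. If bin $i$ contains only an item $j\ne i$ with $w_j=w_i$, interchange items $i$ and $j$. This changes no load and takes no head away from home.

Finally, the loads of a sorted dominating assignment for $p$ form an aggregation, and every aggregation comes from an assignment.
\end{proof}

\section{Hardness}\label{sec:hard}
In this section, we bound from below the time needed to reach accuracy $\eps$. We use two known results.

\smallskip
\textsc{Gap-Sat}. There are constants $\rho>0$ and $\Delta\ge3$, and a polynomial-time reduction, with the following properties \cite{Dinur,PY}. A 3-CNF formula with $\nu$ clauses is mapped to a CNF formula with $N\le\nu(\log\nu)^{O(1)}$ clauses. Each clause has between one and three distinct variables, and each variable occurs in between one and $\Delta$ clauses. Satisfiable formulas remain satisfiable. Unsatisfiable ones become formulas in which every truth assignment violates at least $\rho N$ clauses. By the sparsification lemma \cite{IPZ}, ETH implies that these two cases cannot be distinguished in time $2^{O(N^{1-\gamma})}$ for any $\gamma>0$.

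\smallskip
\emph{Bene\v s routing} \cite{Benes}. Every permutation of $[r]^d$ is a composition of $2d-1$ permutations, the $l$-th of which changes only digit $\iota(l)=\min\{l,2d-l\}$. They can be found in time polynomial in $r^d$.

\begin{Theorem}\label{th:hard}
Consider a deterministic algorithm that, given $p$, $m$ and $\eps$, returns $q\in\cA_m(p)$ with $D(q\Vert p)\le OPT+\eps\max\{1,OPT\}$. Unless $\mathrm P=\mathrm{NP}$, its running time is not polynomial in $1/\eps$ and the input length $|p|$. Under ETH, its running time is not $2^{O(\eps^{-1/2+\gamma})}|p|^{O(1)}$ for any $\gamma>0$.
\end{Theorem}

\begin{proof}
We turn a \textsc{Gap-Sat} formula into a graph whose edges must be oriented under local constraints. We then encode the constraints by small integers, so that a bin with the average load satisfies one of them. Fix an integer $d$; the constants in this proof may depend on it.

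\smallskip
\emph{The graph.} Let $r=\lceil(3N)^{1/d}\rceil$. Give the variables distinct \emph{addresses} in $[r]^d$, and do the same for the clauses. By K\H onig's theorem, we can properly color the edges of the variable--clause incidence graph with $\Delta$ colors. Each color class is a matching. Extend it to a permutation of the addresses, and decompose this permutation by Bene\v s routing.

Replace each edge of color $c$ by a path with $2d$ edges from the variable to the clause. The $l$-th edge of the path has \emph{kind} $(c,l)$. Its address is the image of the address of the variable under the first $l-1$ permutations. Edges of the same kind have distinct addresses, and all edges at a variable or a clause have the address of that vertex. Let $m=O(N)$ be the number of vertices of the new graph.

The \emph{code} $z(e)$ of an edge of kind $(c,l)$ and address $a$ is an integer vector. It consists of the indicator vector of the kind, the vector $a$, the number $\|a\|_2^2$, and two more coordinates indexed by parity. The one with the parity of $l$ equals $a_{\iota(l)}$ (or $0$ if $l=2d$), and the other is $0$. The use of the squared norm goes back to Behrend \cite{Behrend}. We claim:
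\begin{quote}
$(*)$ A multiset of edges whose codes add up to $\sum_{e\ni v}z(e)$ is the set of edges at $v$.
\end{quote}
The edges at $v$ have distinct kinds, and the multiset has exactly one edge of each of these kinds and no others. It remains to compare addresses. If $v$ is a variable or a clause with address $a$, the addresses $a'$ in the multiset satisfy $\sum\|a'-a\|_2^2=0$, as one sees by expanding the squares. Now let $v$ lie between the $l$-th and the $(l+1)$-th edge of a path, with addresses $a$ and $b$. The multiset then has addresses $a+\xi$ and $b-\xi$ for some $\xi$, and the parity coordinate gives $\xi_{\iota(l)}=0$. Since $a$ and $b$ differ only in digit $\iota(l)$, the vector $\xi$ is orthogonal to $a-b$. Comparing squared norms gives $\xi=0$. This proves $(*)$.

\smallskip
\emph{The constraints.} Let $\mathbf e_c$ be the $c$-th unit vector of $\mathbb Z^\Delta$. In an orientation, an edge of color $c$ gives the \emph{token} $\mathbf e_c$ to the vertex it points to. Each vertex $v$ has a set $A_v\subseteq\{0,1\}^\Delta$ of allowed token sums:
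\begin{itemize}
\item an inner vertex of a path must get exactly one token;
\item a variable must get none of its tokens (it is true) or all of them (it is false);
\item a clause must be satisfied when exactly the variables whose paths give it a token are true.
\end{itemize}
A satisfying truth assignment gives an orientation that meets all constraints: orient the paths of true variables towards the clauses, and the other paths towards the variables.

\smallskip
\emph{The items.} Items are first described as integer vectors. Their coordinates are a size, a flag, the code coordinates, $\Delta$ token coordinates, and one coordinate for each set $A\subseteq\{0,1\}^\Delta$. Entries not mentioned are $0$.
\begin{itemize}
\item An edge $e$ of color $c$ gives two items of size $1$ and code $z(e)$. One of them has token part $\mathbf e_c$.
\item A vertex $v$ gives an item of size $\Delta+1-\deg v$, flag $1$, code $-\sum_{e\ni v}z(e)$, and entry $-1$ at $A_v$.
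\item There are $m$ \emph{fillers}. A filler of type $(A,y)$, where $y\in A$, has size $1$, entry $1$ at $A$, and token part $-y$.
\item There are $m$ heads, each of size $\Delta+2$.
\end{itemize}
We try all $m^{O(1)}$ choices for the numbers of fillers of each type. The \emph{target} vector has size $2\Delta+4$ and flag $1$.

Read the vectors as integers in a mixed radix system, with the size as the leading digit. The radix of any other coordinate is $100\Delta$ times the largest absolute value that it can take in an item, and at least $100\Delta$. The product of the radices is $U=O(r^{d+4})=O(N^{1+4/d})$. An item of size $s$ gets a weight within $U/4$ of $sU$, so all weights are positive and the heads are the heaviest items. The target gets a value $T\le(2\Delta+5)U$.

Call a bin \emph{perfect} if its load is $T$. Such a bin has at most $5\Delta$ items. In each non-leading coordinate, their sum therefore differs from the target by less than the radix, and so their vectors add up to the target exactly. Thus the bin contains exactly one vertex item, say that of $v$, and exactly one filler, of a type $(A_v,y)$. By $(*)$, its edge items are one item of each edge at $v$, and their tokens add up to $y\in A_v$. In this case we call $v$ perfect too. There are as many imperfect vertices as imperfect bins.

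\smallskip
\emph{Unsatisfiable formulas.} Take any assignment of the items. If both ends of an edge are perfect, exactly one of them holds its token. Hence, if all vertices of a path are perfect, the clause holds the token of that path if and only if the variable does not. Make a perfect variable true if it holds no token and false otherwise, and set the other variables arbitrarily. Every violated clause then has an imperfect vertex on one of its paths. A vertex lies on paths of at most $\Delta$ clauses, so at least $\rho N/\Delta$ bins are imperfect.

\smallskip
\emph{Satisfiable formulas.} For a suitable choice of fillers, an orientation meeting all constraints makes every bin perfect. The total weight is then $mT$. Let $p$ be the sorted vector of weights divided by $mT$, and let $\mathbf u\in\cP_m$ be uniform. As the heads are equal,
\[
D(q\Vert p)=OPT+D(q\Vert\mathbf u),\qquad OPT=\log\frac{T}{(\Delta+2)U}\le2 .
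\]
The output of the algorithm has $D(q\Vert\mathbf u)\le2\eps$, so $\|q-\mathbf u\|_1\le2\sqrt\eps$ by Pinsker's inequality \cite{CT}. Each imperfect bin contributes at least $1/(mT)$ to this distance. With $\sqrt\eps=\rho N/(3\Delta mT)$, fewer than $\rho N/\Delta$ bins are imperfect.

We can therefore decide \textsc{Gap-Sat} by running the algorithm for each choice of fillers with total weight $mT$, and counting imperfect bins. Here $\eps^{-1/2}=O(N^{1+4/d})$. This proves the first statement. For the second, choose $d$ with $(1+4/d)(1-2\gamma)<1$.
\end{proof}

\section{Approximation}\label{sec:approx}
We now construct an aggregation satisfying (\ref{eq:main}). Let $\eta=2^{-J}$, where $J\ge2$ is an integer; eventually $\eta$ will be a constant fraction of $\eps$. All constants hidden in $O(\cdot)$ are absolute. Put
\[
u=\eta^{-3},\qquad B=2u(2/\eta)^{4J},\qquad M=B/\eta,\qquad Q=6MB,\qquad W=Q^4/\eta .
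\]
These are integers, and their logarithms are $O(J^2)$.

The difficulty is that every error has to be charged to the tail, which may be a tiny part of the total weight. After treating two easy cases, we round the weights to integers so that the lightest head weighs $u$. If the tail then weighs at most $W$, only a few heads matter. We show that some near-optimal assignment uses the items in few consecutive runs, and we find one by dynamic programming. If the tail weighs more than $W$, it can pay for rounding a linear program. To keep this program small, we show that the heads heavier than $B$ may stay at home.

\medskip
\begin{algorithm}[H]
\caption{Aggregate}\label{alg}
1. Let $t=t(p)$. If $p_1\ge t/\eta$ or $1-t\le\eta$, take the assignment of Lemma~\ref{lem:easy} and go to step 5.\\
2. Round $p$ to an integer instance $w$ (Lemma~\ref{lem:round}).\\
3. If $t(w)\le W$, compute an assignment for $w$ by dynamic programming (Lemma~\ref{lem:dp}). Otherwise, compute one by linear programming (Lemma~\ref{lem:lp}).\\
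4. Convert it into an assignment for $p$ (Lemma~\ref{lem:round}).\\
5. Make the assignment dominating and sorted (Lemma~\ref{lem:dom}), and output its loads $\oq$.
\end{algorithm}
\medskip

Bundling small items and working with bin configurations are standard tools \cite{HS,AAWY}, and our linear program is a variant of the arc-flow model of \cite{VdC}. The two structural facts behind step 3 are Lemmas~\ref{lem:intervals} and~\ref{lem:frac}.

\begin{Lemma}\label{lem:easy}
Let $p\in\cP_n$ and $t=t(p)$. Then $F^*(p)\le t/(1-t)+2t$. If $p_1\ge t/\eta$ or $1-t\le\eta$, an assignment of cost at most $F^*(p)+2\eta t$ can be found in $O(n)$ steps.
\end{Lemma}
\begin{proof}
Let $S=1-t$. By Lemmas~\ref{lem:lb} and~\ref{lem:dom}, $F^*(p)\ge\ln(1/S)\ge t$. Leave all heads at home. Putting the whole tail into bin $1$ costs at most $t+t^2/p_1$ by (\ref{eq:taylor}). This settles the case $p_1\ge t/\eta$.

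Alternatively, lay the tail items end to end on $[0,t)$, and cut this interval into parts of lengths $tp_i/S$, $i\in[m]$. Put each item into the bin whose part contains its left endpoint. Then $q_i=p_i/S+\xi_i$, where $|\xi_i|\le p_m$, $\sum\xi_i=0$ and $\sum|\xi_i|\le2t$. By (\ref{eq:taylor}), the cost is at most
\[
\ln\frac1S+S\sum_i\frac{\xi_i^2}{p_i}\le\ln\frac1S+2St .
\]
This settles the case $S\le\eta$. As $\ln(1/S)\le t/S$, it also gives the bound on $F^*(p)$.
\end{proof}

We call an instance $w$ \emph{rounded} if its weights are integers, $w_m=u$, $w_1\le2t(w)/\eta$, and its total weight is at most $2/\eta$ times the total weight of its heads.

\begin{Lemma}\label{lem:round}
Let $p\in\cP_n$ and $t=t(p)$ satisfy $p_1<t/\eta$ and $1-t>\eta$. In $O(n)$ steps one can construct a rounded instance $w$, with $m$ bins and at most $n$ items, that has the following property. An assignment for $w$ of cost $F^*(w)+O(\eta t(w))$ can be converted, in $O(n+m\log m)$ steps, into one for $p$ of cost $F^*(p)+O(\eta t)$.
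\end{Lemma}
\begin{proof}
Let $\hat p=(u/p_m)p$, $\tau=t(\hat p)$ and $g=\eta u=\eta^{-2}$. Then $\tau>g$, and $F^*(\hat p)\le2\tau/\eta$ by Lemma~\ref{lem:easy}.

Greedily group the items lighter than $g$ into bundles lighter than $2g$, all but at most one of which weigh at least $g$. Let $v$ be the instance in which each bundle is one item. Its number $n_0$ of tail items is at most $\tau/g+1\le2\tau/g$. Take an optimal dominating assignment for $\hat p$, and let $s_i$ be the weight of the bundled items in bin $i$. Remove these items, and send each bundle independently to bin $i$ with probability proportional to $s_i$. The mean loads are unchanged, and the variance in bin $i$ is at most $2gs_i$. By (\ref{eq:var}),
\begin{equation}\label{eq:bundle}
F^*(v)\le F^*(\hat p)+2g\tau/u=F^*(\hat p)+2\eta\tau .
\end{equation}

Put $w_j=\lceil v_j\rceil$. Then $\tau\le t(w)\le2\tau$ and $w_1\le\tau/\eta+1$. The total weight is at most $1+2t/(1-t)\le2/\eta$ times that of the heads. So $w$ is rounded.

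Let $(x,x')$ be either $(v,w)$ or $(w,v)$. We claim that every assignment $\sigma$ that is dominating and tidy for $x$ satisfies
\begin{equation}\label{eq:lip}
F_{x'}(\sigma)\le F_x(\sigma)+O\bigl((\tau+F_x(\sigma))/g\bigr).
\end{equation}
Let bin $i$ contain $k_i\ge1$ items, and have loads $q_i,q_i'$ in the two instances. Put $e_i=q_i-x_i$ and $e_i'=q_i'-x_i'$. We have
\[
|q_i'-q_i|\le k_i,\qquad |e_i'-e_i|\le k_i,\qquad k_i\le\frac{q_i}g+1\le\frac{2q_i}g\le\frac{q_i}8,\qquad\sum_{i:\,k_i\ge2}k_i\le2n_0 .
\]
If $k_i=1$, then $e_i'\ge0$, because $\sigma$ is tidy and $x_j>x_i$ implies $x_j'\ge x_i'$. So the negative $e_i'$ add up to at least $-2n_0\ge-\tau$. Since $\sum e_i$ and $\sum e_i'$ are the two tail weights, the numbers $\mu_i=e_i+|e_i'|$ add up to at most $6\tau$.

Let $\psi(a,b)=a\ln(a/b)-a+b$. Then $F_x(\sigma)=t(x)+\sum_i\psi(q_i,x_i)$, and likewise for $x'$. On the segment from $(q_i,x_i)$ to $(q_i',x_i')$ we have $|\partial_b\psi|=|a-b|/b\le\mu_i/u$ and $\partial_a\psi=\ln(a/b)$. If $k_i=1$, then $0\le\ln(a/b)\le\mu_i/u$. If $k_i\ge2$, then $|\ln(a/b)|\le1+\ln(q_i/x_i)$, as $a/q_i$ and $b/x_i$ stay in $[7/8,9/8]$. Therefore
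\[
F_{x'}(\sigma)-F_x(\sigma)\le n_0+\frac2u\sum_i\mu_i+\sum_{i:\,k_i\ge2}k_i\Bigl(1+\ln\frac{q_i}{x_i}\Bigr)
\le3n_0+\frac{12\tau}u+\frac2gF_x(\sigma),
\]
which proves (\ref{eq:lip}).

When $F_x(\sigma)=O(\tau/\eta)$, the error in (\ref{eq:lip}) is $O(\eta\tau)$. Applying (\ref{eq:lip}) to an optimum of $v$, and using (\ref{eq:bundle}), we get $F^*(w)\le F^*(\hat p)+O(\eta\tau)$. Now make the given assignment for $w$ dominating and tidy. By (\ref{eq:lip}) again, its cost for $v$ is at most $F^*(\hat p)+O(\eta\tau)$. It remains to open the bundles and to scale back.
\end{proof}

The next lemma prepares the dynamic program. By an \emph{interval} of $[n]$ we mean a set of consecutive indices.

\begin{Lemma}\label{lem:intervals}
Let $p\in\cP_n$, $t=t(p)$, $L\ge\max\{1,\ln(1/p_n)\}$ and $0<\delta\le1/2$. There is an assignment of cost at most $F^*(p)+60\delta^2Lt$ such that, for every $i$, the items in bins $1,\dots,i$ form a union of $O(L/\delta)$ intervals.
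\end{Lemma}
\begin{proof}
Let $\sigma$ be an optimal assignment that is dominating and sorted. Put $\lambda_i=\ln(q_i/p_i)$ and $x_j=\ln(1/p_j)$. All these numbers lie in $[0,L]$. We divide the items into classes inside which they can be permuted cheaply, and then choose the permutation.

\smallskip
\emph{Classes.} Suppose that $p_j>p_k$ and that $j$ and $k$ lie in different bins. Interchanging them multiplies the load of bin $\sigma(j)$ by at least $p_k/p_j$, and that of bin $\sigma(k)$ by at most $p_j/p_k$. By optimality and the transfer rule,
\[
\lambda_{\sigma(j)}+2x_j\le\lambda_{\sigma(k)}+2x_k .
\]
This also holds if $j$ and $k$ share a bin. After permuting items of equal weight, we may thus assume that $\kappa_j=\lambda_{\sigma(j)}+2x_j\in[0,3L]$ is nondecreasing in $j$. A \emph{class} is the set of items with given values of $\lfloor x_j/\delta\rfloor$ and $\lfloor\kappa_j/\delta\rfloor$. There are $O(L/\delta)$ classes, and each is an interval. In a class, the weights differ by a factor of at most $e^\delta\le1+2\delta$, and $\lambda_{\sigma(j)}$ varies by at most $3\delta$.

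Regard $s\in[n]$ also as a \emph{slot} of bin $\sigma(s)$, which initially holds item $s$. Suppose that slot $s$ receives item $\pi(s)$ instead, where the permutation $\pi$ preserves the classes. Let $\Gamma=\sum_s|p_{\pi(s)}-p_s|$. The loads change by amounts $\xi_i$ with $|\xi_i|\le2\delta q_i$ and $\sum|\xi_i|\le\Gamma$. By (\ref{eq:taylor}), the cost grows by at most
\begin{equation}\label{eq:stab}
\sum_s(1+\lambda_{\sigma(s)})(p_{\pi(s)}-p_s)+\sum_i\frac{\xi_i^2}{q_i}\le3\delta\Gamma+2\delta\Gamma .
\end{equation}
Here we used that the differences $p_{\pi(s)}-p_s$ add up to zero in each class.

\smallskip
\emph{Cells.} Put $y_i=\ln(1/q_i)-t$, so that $y_1\le\dots\le y_m$. A \emph{cell} is a real interval $[\alpha,\alpha+\ell)$, where $\ell\in\{\delta,\delta/2,\delta/4,\dots\}$ and $\alpha$ is a nonnegative multiple of $\ell$. Two cells are nested or disjoint. A cell is \emph{$i$-admissible} if $\ell\le\delta(\alpha-y_i)$. It is then also $i'$-admissible for all $i'\le i$.

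If $x_j\ge y_i+t$, every cell of length at most $\delta t/2$ that contains $x_j$ is $i$-admissible. So $x_j$ lies in a unique maximal $i$-admissible cell, of length at least $\delta t/4$. Let $\mathcal C_i$ be the family of the maximal cells obtained in this way. It has $O(L/\delta)$ cells of length $\delta$. A shorter cell of $\mathcal C_i$ lies in an inadmissible cell of length $2\ell$, which gives $0<\alpha-y_i<2\ell/\delta+\ell$. So there are $O(1/\delta)$ cells of each shorter length. Since $t\ge p_n\ge e^{-L}$, only $O(L)$ lengths occur. Hence $|\mathcal C_i|=O(L/\delta)$.

\smallskip
\emph{The permutation.} We process the bins in increasing order, and fix their slots one at a time. An item in a fixed slot is called fixed. We maintain the invariant that every unfixed slot $s$ holds an item $j$ with $x_j\ge y_{\sigma(s)}+t$. It holds initially, because $p_s\le q_{\sigma(s)}$.

Let $s$ be the next slot, let $i=\sigma(s)$, and let $j$ be the item now in $s$. Let $I=[\alpha,\alpha+\ell)\in\mathcal C_i$ contain $x_j$. Let $j_1<\dots<j_r=j$ be the unfixed items of index at most $j$ that belong to the class of $j$ and have their $x$-value in $I$. For each $a<r$, give item $j_{a+1}$ to the slot that held $j_a$. Give item $j_1$ to slot $s$, and fix it, so that $\pi(s)=j_1$.

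The items in unfixed slots have not become heavier, so the invariant is preserved. In this step, the absolute changes of the weights in the slots add up to
\[
2(p_{j_1}-p_j)\le2\ell p_{j_1}\le2\delta\,p_{\pi(s)}\bigl(x_{\pi(s)}-y_{\sigma(s)}\bigr).
\]
The positive numbers $x_{\pi(s)}-y_{\sigma(s)}$ have the same sum over a class as the positive numbers $x_s-y_{\sigma(s)}$, and the weights in a class differ by a factor of at most $2$. Hence
\begin{align*}
\Gamma&\le4\delta\sum_sp_s(x_s-y_{\sigma(s)})\\
&=4\delta\Bigl(t+\sum_{i\le m}(q_i\ln q_i-p_i\ln p_i)+\sum_{j>m}p_jx_j\Bigr)\le4\delta(t+t+Lt)\le12\delta Lt .
\end{align*}
For the middle sum we used $p_i\le q_i\le1$ and $(z\ln z)'\le1$ on $(0,1]$. With (\ref{eq:stab}), this gives the bound on the cost.

\smallskip
\emph{Counting intervals.} Let $U_i$ be the set of fixed items after bin $i$ has been processed. By the invariant, $U_i$ contains the interval $\{j:x_j<y_i+t\}$. Every other item belongs to a \emph{group}, by which we mean the items of one class whose $x$-values lie in one cell $I\in\mathcal C_i$. Classes and cells give two families of $O(L/\delta)$ disjoint intervals, so there are $O(L/\delta)$ nonempty groups, and each is an interval.

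Suppose that an item $k$ of such a group was fixed in bin $i'\le i$, using the cell $I'\in\mathcal C_{i'}$. The cell $I$ is $i'$-admissible and meets $I'$, so $I\subseteq I'$. By the choice of $j_1$, all items of the group that precede $k$ had already been fixed. Thus $U_i$ meets each group in an initial segment, and the lemma follows.
\end{proof}

\begin{Lemma}\label{lem:dp}
Let $w$ be a rounded instance with $t=t(w)\le W$. An assignment of cost $F^*(w)+O(\eta t)$ can be found in $O(n)+2^{O(J^5/\sqrt\eta)}$ steps.
\end{Lemma}
\begin{proof}
Take an optimal assignment that is dominating and tidy. If the content of bin $i$ is not $\{i\}$, then $q_i\ge w_i+1$ or the bin has at least two items. There are at most $t$ bins of each of these two sorts. Heads of equal weight are interchangeable, together with their bins. So the optimum does not change if we retain at most $2t$ heads of each weight (all of them, if there are fewer), and leave every other head alone at home.

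The retained instance has total weight at most $t+2tw_1^2\le9W^3/\eta^2$. Let $L=\ln(9W^3/\eta^2)=O(J^2)$. Sort and normalize this instance, which has at most $e^L$ items, and apply Lemma~\ref{lem:intervals} with $\delta=\sqrt{\eta/L}$. After scaling back, we see that a cost of at most $F^*(w)+60\eta t$ is attained by a chain $\emptyset=U_0\subseteq U_1\subseteq\cdots$ of unions of $h=O(L/\delta)$ intervals, where bin $i$ receives $U_i\setminus U_{i-1}$.

There are $2^{O(Lh)}$ such unions. The cheapest chain is a shortest path in the acyclic graph on the pairs $(i,U)$, in which the arc from $(i-1,U')$ to $(i,U)$, for $U'\subseteq U$, costs $f_i(\sum_{j\in U\setminus U'}w_j)$. It suffices to compute these costs within $\eta e^{-L}$. The time is $2^{O(Lh)}=2^{O(L^{5/2}/\sqrt\eta)}$.
\end{proof}

We turn to rounded instances with a large tail. Call an item \emph{heavy} if its weight exceeds $B$, and \emph{light} otherwise. Only heads can be heavy. The \emph{split instance} is obtained by cutting each head with $w_i\ge2M$ into $\lfloor w_i/M\rfloor$ pieces, all of weight $M$ except for one with weight in $[M,2M)$. Each piece is a heavy head with a bin of its own.

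A \emph{configuration} for a bin of the split instance is a multiset of light items. Its load is its weight, plus the weight of the head of that bin if this head is heavy. A \emph{fractional solution} gives each bin a probability distribution on finitely many configurations, so that the expected total number of copies of each light item is $1$. Its cost is the sum of the expected costs of the bins.

\begin{Lemma}\label{lem:frac}
Let $w$ be a rounded instance and $t=t(w)$. The split instance has a fractional solution of cost at most $F^*(w)+6\eta t$ in which all loads are at most $Q$.
\end{Lemma}
\begin{proof}
Take an optimal dominating assignment for $w$, and put $e_i=q_i-w_i$, so that $\sum e_i=t$. We will send the heavy heads home, and restore the mean loads $q_i$ with randomly placed light items. This is cheap when these items are small compared with the loads. A single threshold may not achieve this, so we mix several.

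Let $b_k=u(2/\eta)^k$. Bin $i$ has \emph{level} $k$ if $b_k\le q_i<b_{k+1}$. Let $E_k$ be the sum of $e_i$ over the bins of level $k$, and let $Z_k=\sum_{l>k}E_l$.

\smallskip
\emph{Cuts.} For $0\le k\le4J$ and a threshold $\beta_k\in[b_k,2b_k]$, \emph{cut $k$} is the following partial assignment:
\begin{itemize}
\item if $q_i\le\beta_k$, bin $i$ keeps its content;
\item if $w_i\le\beta_k<q_i$, bin $i$ is empty;
\item if $\beta_k<w_i$, bin $i$ contains only head $i$.
\end{itemize}
No item is used twice. Every item heavier than $\beta_k$ is at home, and this includes the heavy ones, since $2b_{4J}=B$. The unassigned items, which we call \emph{free}, weigh at most $\beta_k$ each. Let $s_{ik}$ be the weight that bin $i$ lacks to reach $q_i$; in the three cases it is $0$, $q_i$ and $e_i$. The free items weigh $\sum_is_{ik}$ in total.

If $\beta_k$ is uniform in $[b_k,2b_k]$, the second case has probability at most $e_i/b_k$, and it requires $w_i\le2b_k$. So $\E s_{ik}\le3e_i$, and we can fix $\beta_k$ such that
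\begin{equation}\label{eq:cut}
\sum_{i\text{ of level }k}s_{ik}\le3E_k .
\end{equation}
Below level $k$ we have $s_{ik}=0$. Above level $k$ we have $\beta_k\le\eta q_i$, and hence $e_i\le s_{ik}\le2e_i$. In particular, $\sum_is_{ik}\le3t$.

\smallskip
\emph{Plans.} A \emph{plan} consists of a random cut $k$ and numbers $a_{ij}\ge0$ such that
\[
\sum_ia_{ij}=\Pr[\,j\text{ is free}\,],\qquad\sum_ja_{ij}w_j=\bar s_i:=\E s_{ik},\qquad a_{ij}>0\ \Rightarrow\ w_j\le q_i .
\]
We say that the plan \emph{sends} weight $a_{ij}w_j$ of item $j$ to bin $i$. This weight is \emph{coarse} if $w_j>\eta q_i$. The \emph{simple plan} of a fixed cut $k$ distributes each free item in proportion to the numbers $s_{ik}$. It sends coarse weight only to level $k$, so by (\ref{eq:cut}) its coarse weight is at most $3E_k$.

We claim that some plan has coarse weight at most $3\eta t$. If $E_{4J}\le\eta t$, the simple plan of cut $4J$ will do. Otherwise $Z_{4J-1}>\eta t$. Call $k$ \emph{flat} if $3E_k\le Z_k$. If $k$ is not flat, then $Z_{k-1}>\frac43Z_k$. Since $Z_{-1}=t$ and $(4/3)^{3J}>1/\eta$, fewer than $3J$ of the indices $0,\dots,4J-1$ are not flat. So there are flat indices $k_0<\dots<k_J<4J$.

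Start from the simple plan of cut $k_0$, whose coarse weight is at most $3t$. We show that each further flat index $k$ allows us to halve the coarse weight. The current plan uses only cuts below $k$. Therefore it sends weight at least $Z_k$ to the levels above $k$, and all items that it sends weigh at most $2b_{k-1}=\eta b_k$. The simple plan of cut $k$ sends weight at most $3E_k\le Z_k$ to level $k$, in items of weight at most $2b_k=\eta b_{k+1}$.

Take this last portion of weight, and an equal portion of what the current plan sends above level $k$. Interchange their destinations, distributing each portion in proportion to the weight that the other has vacated. Neither portion is coarse afterwards. Now average the two systems of numbers $a_{ij}$, and the two distributions of the cut. The interchange did not alter the combined total of any item or any bin, so the result is a plan. Its only coarse weight is half of that of the old plan. After $J$ such steps, the claim follows.

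\smallskip
\emph{From the plan to a fractional solution.} Each unsplit bin $i$ draws a cut $k$ and takes its content in that cut. If $\bar s_i>0$, it also takes, independently for each $j$, a random number of copies of item $j$. This number has mean $a_{ij}s_{ik}/\bar s_i$ and is the floor or the ceiling of its mean, so its variance is at most its mean. Given $k$, the mean load is $q_i$. Thus the variance of the load is at most $\sum_ja_{ij}w_j^2$, and by (\ref{eq:var}) the expected cost is at most
\[
f_i(q_i)+\sum_ja_{ij}w_j\cdot\frac{w_j}{q_i}.
\]
The factor $w_j/q_i$ is at most $1$ for coarse weight, and at most $\eta$ for the rest.

A piece of weight $\varphi w_i$ of a split head $i$ is treated in the same way, with $\varphi a_{ij}$ in place of $a_{ij}$. Its mean load is $\varphi q_i$, and its cost at that load is $\varphi f_i(q_i)$. The corresponding factor is $w_j/(\varphi q_i)\le B/M=\eta$.

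Each light item is used once in expectation, and the total weight sent is at most $3t$. So we have a fractional solution of cost at most $F^*(w)+3\eta t+3\eta t$.

\smallskip
\emph{Bounding the loads.} Let $\Lambda\ge3B$ bound all ratios in this solution. Only finitely many configurations have ratio at most $\Lambda$, so there is a cheapest fractional solution among those that use only these. As $w$ is rounded, it uses some configuration of ratio at most $2/\eta\le B$. Suppose that it also uses one of ratio greater than $3B$. That configuration contains a light item. Move the item to the former configuration, on a small positive probability mass of each. Heads weigh at least $1$, so the receiving ratio stays at most $2B$ and the other stays above $2B$. By the transfer rule the cost decreases, a contradiction. Hence all loads are at most $3B\cdot2M=Q$.
\end{proof}

\begin{Lemma}\label{lem:lp}
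Let $w$ be a rounded instance with $t=t(w)>W$. An assignment of cost $F^*(w)+O(\eta t)$ can be found in $O(n)+Q^{O(1)}$ steps.
\end{Lemma}
\begin{proof}
For each weight $c<2M$ of a head of the split instance, build a network with nodes $0,\dots,Q$ and a sink. Its source is node $c$ if $c>B$, and node $0$ otherwise. There is an arc of \emph{length} $a$ and cost $0$ from $x$ to $x+a$, whenever $a\in[B]$ and $x+a\le Q$. There is also an arc of cost $x\ln(x/c)$ from each $x$ to the sink. The networks have at most $2M(Q+1)(B+1)\le Q^2$ arcs in all.

We require the value of the flow in network $c$ to be the number of heads of weight $c$. We also require the total flow on all arcs of length $a$ to be the number of items of weight $a$. Paths correspond to configurations. By Lemma~\ref{lem:frac}, the minimum cost of this linear program is at most $F^*(w)+6\eta t$.

Decompose an optimal flow into at most $Q^2$ paths, and round their multiplicities down. This fills some bins with actual items, no item being used twice. The discarded multiplicities add up to the number of remaining bins, which is at most $Q^2$, and they account for a total load of at most $Q^3$. Leave the remaining heavy heads at home. If light items remain, then so does a bin, and we put them all into it. The remaining bins now cost at most $Q^3\ln Q^3\le3Q^4$. The discarded flow cost at least $-Q^3$, because $x\ln(x/c)\ge-c$. So the rounding loses at most $4Q^4\le4\eta t$.

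Finally, reunite the pieces of each split head, together with the contents of their bins. By the log-sum inequality \cite{CT}, this does not increase the cost.

As for the time, we have $t\le nu$ and $w_1\le2t/\eta$, so the number $m'$ of bins of the split instance is polynomial in $n$ and $1/\eta$. We only store the numbers of pieces. It suffices to compute the arc costs within $\eta/m'$. The linear program is therefore solved and decomposed in time $(Q\log n)^{O(1)}\le Q^{O(1)}+O(n)$. At most $n$ bins receive light items, so the assignment can be written down within the same bound.
\end{proof}

We can now prove our main result.

\begin{Theorem}\label{th:main}
Let $p\in\cP_n$ be rational, $1\le m<n$ and $0<\eps\le1/2$. For a suitable $\eta=\Theta(\eps)$, the deterministic algorithm Aggregate returns $\oq\in\cA_m(p)$ such that
\[
D(\oq\Vert p)\le OPT+\eps\sum_{j>m}p_j\le\min\{OPT+\eps,\ (1+\eps)OPT\}.
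\]
It uses $O(n+m\log m)+2^{O(\eps^{-1/2}\log^5(1/\eps))}$ arithmetic operations.
\end{Theorem}
\begin{proof}
The assignment that reaches step 5 costs at most $F^*(p)+C\eta\,t(p)$, for an absolute constant $C\ge2$. This follows from Lemma~\ref{lem:easy} if step 1 applies, and from Lemmas~\ref{lem:round}, \ref{lem:dp} and~\ref{lem:lp} otherwise. By Lemma~\ref{lem:dom}, the output is an aggregation, and
\[
D(\oq\Vert p)\le OPT+\frac{C\eta}{\ln2}\,t(p).
\]
Let $\eta$ be the largest power of $2$ that is at most $\eps/(2C)$. This gives the first inequality, and Lemma~\ref{lem:lb} gives the second. The time bound follows from the same lemmas, since $J=O(\log(1/\eps))$ and $Q=2^{O(J^2)}$.
\end{proof}

\section{Concluding Remarks}
We have shown that Problem~\ref{prob} can be approximated within any fixed additive or multiplicative error in $O(n+m\log m)$ arithmetic operations. Unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\eps$ cannot be polynomial, and under ETH the power $\eps^{-1/2}$ in the exponent is the best possible.

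Two small examples with $m=2$ show why simpler approaches stop at a constant error. For $p=(1/3,1/3,1/3)$, we have $OPT=2/3$, while Lemma~\ref{lem:lb} gives only $\log(3/2)$. An analysis that compares the output with that lower bound alone therefore cannot prove an additive error below $0.08$. For $p=(3,3,2,2,2)/12$, the optimal aggregation $(1/2,1/2)$ merges the two heads. If they are kept apart, the best aggregation is $(7/12,5/12)$, which is worse by about $0.02$ bits.

The term of the running time that depends on $\eps$ is far too large for practical use, and we have not tried to optimize the power of the logarithm in it. It would be interesting to know how small an error a practical algorithm can guarantee. The extension to other divergences, suggested in \cite{Bruno}, is not addressed here.

\end{document}
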